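# Optimal Excess Bounds for Disagreement Discrepancy Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

The behavior of a classifier under distribution shift can be probed by training a critic to agree with it on source data and contradict it on target data. This objective, the *disagreement discrepancy*, is optimized in practice through a surrogate that adds a disagreement loss to cross-entropy. Marchant, Cullen, Liu and Erfani (2026) propose such a loss and state that its true optimality gap $G$ is bounded by an unspecified function of the surrogate gap $\hat G$ that vanishes at zero. We show that this statement is false for $K\ge3$ classes. We then determine the strongest statement of this kind that is true. An explicit convex disagreement loss satisfies
$$G\le \frac{\hat G}{\log 2}+\sqrt{\frac{2\omega\hat G}{K-1}},$$
where $\omega\le1$ is the overlap of source and target. We compute the exact trade-off behind this inequality and prove that no consistent convex disagreement loss improves on it. Smooth convex losses come arbitrarily close. Without convexity, a smooth loss achieves $G\le\hat G/\log2$, which is optimal among all disagreement losses. We also obtain a sharp bound for random reference labels.

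## 1 Introduction

A deployed model often meets inputs unlike those it was trained on, and labels for these inputs are rarely available. Disagreement discrepancy lets unlabeled data stand in for them. A critic that imitates the model on the source distribution while departing from it on the target shows how little the source data constrain target predictions. This idea underlies error bounds (Rosenfeld & Garg, 2023), tests for harmful shift (Ginsberg et al., 2023) and the training of diverse ensembles (Pagliardini et al., 2023).

Each of these methods trains the critic with cross-entropy on the source and some disagreement loss on the target. Marchant et al. (2026) asked which disagreement losses make this procedure Bayes consistent. They showed that two existing choices fail, and proposed a third. Their main positive result (their Theorem 6) asserts that its optimality gaps satisfy $G\le\xi(\hat G)$ for some concave $\xi$ that is continuous at zero with $\xi(0)=0$.

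In this work, we ask how small $\xi$ can be made, and by which loss. A correction is needed first. With three or more classes, an *exact* minimizer of their surrogate can have discrepancy zero when the maximum is close to $1-2/K$. Rescaling their loss does not restore consistency.

We then solve the design problem, with cross-entropy as the agreement loss and argmax prediction.

- **Convex losses.** We construct a loss whose gaps obey an explicit trade-off (Theorem 6), and prove that no consistent convex loss has a better one (Theorem 8). The lower bound assumes neither smoothness nor symmetry between classes. The optimal guarantee *improves* as the number of classes grows.
- **Arbitrary losses.** A smooth nonconvex loss has a linear bound, with the optimal constant $1/\log 2$ (Theorem 10).
- **Random labels.** A smooth convex loss matches the sharp bound for cross-entropy alone, over a range of gaps that can be taken arbitrarily close to $[0,1]$ (Theorem 11).

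We also extend the inconsistency results of Marchant et al. from two examples to a characterization (Theorem 5), and derive a finite-sample guarantee (Corollary 12).

## 2 Related Work

### 2.1 Consistency and Excess Error Bounds

Our reduction to a pointwise problem follows Zhang (2004), Bartlett et al. (2006) and Steinwart (2007). Scott (2012) characterized calibrated convex losses for binary cost-sensitive classification through their derivatives at zero, and Theorem 5 is a multiclass analogue. The sharp bound for cross-entropy in ordinary multiclass classification is due to Mao et al. (2023).

Square-root barriers are known under smoothness and curvature assumptions (Nowak-Vila et al., 2019; Frongillo & Waggoner, 2021; Mao et al., 2024). Our lower bound allows a nonsmooth disagreement loss and identifies the entire optimal curve.

Linear rates are available for polyhedral losses (Frongillo & Waggoner, 2021), convolutional Fenchel–Young losses (Cao et al., 2025) and linear-core losses (Mohri & Zhong, 2026). All of these replace cross-entropy. Theorem 8 shows that no convex construction has a linear rate when cross-entropy is kept on the source.

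### 2.2 Disagreement Discrepancy and Cost-Sensitive Losses

Disagreement discrepancy descends from the $\mathcal H\Delta\mathcal H$-divergence (Ben-David et al., 2010). Maximizing it is a cost-sensitive classification problem. The closest valid guarantees that we know of are therefore the square-root bounds for cost-weighted cross-entropy (Mozannar & Sontag, 2020; Charusaie et al., 2022; Cortes et al., 2024). For small gaps, our bound is better by a factor of at least $\sqrt{2(K-1)}$ than any bound that loss can satisfy (Section 4.5).

Our losses use several known ingredients. Rosenfeld and Garg (2023) compare a logit with the mean of the others, and hinges on centered scores appear in Lee et al. (2004). Mohri and Zhong (2026) join a linear segment to a smooth tail. The nonconvex loss uses the principle behind symmetric losses, namely that two opposing losses should sum to a constant (Charoenphakdee et al., 2019).

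## 3 Problem Setting and Preliminaries

We work in the setting of Marchant et al. (2026). Fix $K\ge2$ classes and a weight $\alpha>0$. A *problem* consists of distributions $S,T$ on a space $\mathcal X$ and reference models $h_1,h_2\colon\mathcal X\to\{1,\dots,K\}$. A critic is a measurable map $f\colon\mathcal X\to\mathbb R^K$, and it predicts through $\mathsf A(s)=\min\arg\max_c s_c$.

We write $\sigma$ for the softmax, $\mathbf e_c$ for the standard basis vectors, $H$ for entropy, $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. Logarithms are natural, and
$$\kappa=\frac{K-1}{K}.$$
The agreement loss is always $\ell_{\rm ce}(y,s)=-\log\sigma(s)_y$. A *disagreement loss* is a function $\ell_{\rm dis}(y,s)\in[0,\infty)$ that is continuous in $s$. Convexity and smoothness refer to the argument $s$.

**Definition 1.** The disagreement discrepancy and its surrogate are
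$$d_\alpha(f)=\alpha\,T(\mathsf Af\ne h_2)-S(\mathsf Af\ne h_1),\qquad \hat d_\alpha(f)=\mathbb E_S\,\ell_{\rm ce}(h_1,f)+\alpha\,\mathbb E_T\,\ell_{\rm dis}(h_2,f).$$
Their optimality gaps over all measurable critics are
$$G(f)=\sup_{f'}d_\alpha(f')-d_\alpha(f),\qquad \hat G(f)=\hat d_\alpha(f)-\inf_{f'}\hat d_\alpha(f').$$

The losses of Rosenfeld and Garg, Ginsberg et al. and Marchant et al. are, respectively,
$$\ell^{\rm RG}_{\rm dis}=\log\Big(1+e^{s_y-\frac1{K-1}\sum_{c\ne y}s_c}\Big),\qquad \ell^{\rm GLK}_{\rm dis}=-\frac1{K-1}\sum_{c\ne y}\log\sigma(s)_c,\qquad \ell^{\rm MCLE}_{\rm dis}=-\log(1-\sigma(s)_y).$$

## 4 Consistency of Disagreement Discrepancy Surrogates

We first reduce both gaps to pointwise quantities and examine the existing losses. We then introduce our convex surrogate, prove that it is optimal, and treat two variations of the setting.

### 4.1 Bayes Consistency

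**Definition 2.** A surrogate is *Bayes consistent* if, for every problem and every sequence of critics, $\hat G(f_n)\to0$ implies $G(f_n)\to0$.

Equivalently, for each problem and $\epsilon>0$ there is $\delta>0$ such that $\hat G<\delta$ implies $G<\epsilon$. The definition is thus unchanged if one uses random critics and convergence in probability.

### 4.2 Reformulation of the Optimality Gaps

Let $p_S,p_T$ be densities with respect to a finite measure $\mu$. At an input $x$, put $a=p_S(x)$, $b=\alpha p_T(x)$ and $y_i=h_i(x)$. The *overlap* of the problem is
$$\omega=\int\min\{a,b\}\,d\mu\le\min\{1,\alpha\}.$$
For $\alpha=1$, this is one minus the total variation distance between $S$ and $T$.

Define the gain of class $c$ and the surrogate cost of logits $s$ by
$$g_c=a\mathbf 1_{c=y_1}-b\mathbf 1_{c=y_2},\qquad C(s)=a\,\ell_{\rm ce}(y_1,s)+b\,\ell_{\rm dis}(y_2,s).$$
The pointwise excesses are $r(s)=\max_cg_c-g_{\mathsf A(s)}$ and $\hat r(s)=C(s)-\inf C$. If $r(s)>0$, the error is of one of three types.

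| Type | Condition | $r(s)$ |
|---|---|---|
| I | $y_1=y_2=y$, $a>b$, $\mathsf A(s)\ne y$ | $a-b$ |
| II | $y_1=y_2=y$, $a<b$, $\mathsf A(s)=y$ | $b-a$ |
| III | $y_1\ne y_2$, $\mathsf A(s)\ne y_1$ | $a+b\mathbf 1_{\mathsf A(s)=y_2}$ |

**Lemma 3.**

1. $G(f)=\int r(f(x))\,d\mu$ and $\hat G(f)=\int\hat r(f(x))\,d\mu$.
2. Suppose the surrogate is consistent on all problems with $h_1=h_2$. For any $a,b\ge0$ and $y_1=y_2$, if $\hat r(s_n)\to0$, then $r(s_n)=0$ for all large $n$.

### 4.3 Inconsistency of Prior Surrogates

Proofs for this subsection and the previous one are in Appendix A.

**Theorem 4.** Let $K\ge3$. For all $\alpha,\beta>0$, the surrogate with $\ell_{\rm dis}=\beta\,\ell^{\rm MCLE}_{\rm dis}$ is not Bayes consistent. For $\alpha=\beta=1$ and each $p\in(1/K,1/2)$, there are a two-point problem and a critic $f$ with
$$\hat G(f)=0,\qquad d_1(f)=0,\qquad G(f)=1-2p.$$

Theorem 6 and Corollary 7 of Marchant et al. therefore fail for $K\ge3$, even if $\xi$ may depend on $S$ and $T$. The error lies in the positivity lemma of their Appendix D, where Cases 1 and 3 replace the condition $\mathsf A(s)=y$ by $\sigma(s)_y>1/2$. A class can be the argmax with probability as low as $1/K$. The counterexample does not concern $K=2$ or their experimental findings.

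For convex losses, a single derivative decides consistency when the reference models coincide.

**Theorem 5.** Let $\ell_{\rm dis}$ be convex, differentiable, and invariant under relabeling the classes and under adding a constant to all logits. The surrogate is consistent on all problems with $h_1=h_2$ if and only if
$$\frac{\partial\ell_{\rm dis}}{\partial s_y}(y,0)=\kappa.$$

This derivative is $1/2$ for $\ell^{\rm RG}_{\rm dis}$ and $1/K$ for $\ell^{\rm GLK}_{\rm dis}$. We recover the conclusion of Marchant et al. that both are inconsistent for $K\ge3$. We also see that, for $h_1=h_2$, multiplying them by $2\kappa$ and $K-1$ respectively repairs them.

### 4.4 A New Convex Surrogate

Fix $M\ge1$ and a convex nondecreasing function $\phi\colon\mathbb R\to[0,\infty)$ such that
$$\phi(t)=\phi(0)+t\quad\text{for all }t\ge-M.$$
One choice is the hinge $(M+t)_+$. A smooth choice is the convolution of $(M+1+t)_+$ with a smooth even probability density supported in $[-1,1]$.

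For $\tau\in[0,\infty]$, we propose the convex loss
$$\ell^\tau_{\rm dis}(y,s)=\phi\big(m_\tau(y,s)\big),\qquad m_\tau(y,s)=\begin{cases}\kappa\big(s_y-\min_{c\ne y}s_c\big),&\tau=0,\\[2pt] \kappa\tau\log\Big(\frac1{K-1}\sum_{c\ne y}e^{(s_y-s_c)/\tau}\Big),&0<\tau<\infty,\\[2pt] s_y-\frac1K\sum_cs_c,&\tau=\infty.\end{cases}\tag{1}$$
It is smooth when $\tau>0$ and $\phi$ is smooth. At $\tau=0$, the reference logit is compared with the *smallest* competing logit.

To state the guarantee, define for $0\le\lambda<\log2$ and $\gamma,\omega\ge0$
$$V_K(\lambda)=\int_0^\lambda\frac{e^t-1}{K-e^t}\,dt=\kappa\log\frac{K-1}{K-e^\lambda}-\frac\lambda K,\qquad \Psi_K(\gamma,\omega)=\sup_{0\le\lambda<\log2}\{\lambda\gamma-\omega V_K(\lambda)\}.$$
We have $\Psi_K(\gamma,0)=\gamma\log2$. For $\omega>0$, the expression in braces is concave in $\lambda$, with stationary point $e^\lambda=(K\gamma+\omega)/(\gamma+\omega)$. Hence
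$$\Psi_K(\gamma,\omega)=\begin{cases}\Big(\gamma+\dfrac\omega K\Big)\log\dfrac{K\gamma+\omega}{\gamma+\omega}+\kappa\omega\log\dfrac\omega{\gamma+\omega},&(K-2)\gamma\le\omega,\\[10pt] \Big(\gamma+\dfrac\omega K\Big)\log2-\kappa\omega\log\dfrac{K-1}{K-2},&(K-2)\gamma>\omega.\end{cases}\tag{2}$$

**Theorem 6.** Let $\ell_{\rm dis}=\ell^\tau_{\rm dis}$. The following hold for every $\alpha>0$, every problem and every critic.

1. For all $\tau\in[0,\infty]$, we have $\hat G\ge\Psi_2(G,2\omega/K)$.
2. For $0\le\tau<1/6$, we have
$$\hat G\ge(1-6\tau)\,\Psi_K(G,\omega).$$
If $K\ge3$, then $\omega$ may be replaced here by $\min\{\omega,(1-G)_+\}$.

Inverting these inequalities gives explicit concave bounds.

**Corollary 7.** Every loss in (1) yields a Bayes consistent surrogate for all $K\ge2$. Moreover,
$$G\le\frac{\hat G}{\log2}+\sqrt{\frac{2\omega\hat G}{K-1}}\quad\text{for }\tau=0,\qquad\qquad G\le\frac{\hat G}{\log2}+2\sqrt{\frac{\omega\hat G}{K}}\quad\text{for every }\tau.$$

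The proofs are in Appendix B.

### 4.5 Optimality among Convex Surrogates

We next show that the trade-off in Theorem 6 is a limit on every consistent convex loss. The proofs are in Appendix C.

**Theorem 8.** Let $\ell_{\rm dis}$ be any convex disagreement loss whose surrogate is Bayes consistent. Let $\gamma\in(0,1]$ and $\omega_0\in[0,\alpha]$. There are a four-point problem with $h_1=h_2$ and overlap at most $\omega_0$, and critics $f_n$, such that
$$G(f_n)=\gamma,\qquad\limsup_n\hat G(f_n)\le\Psi_K\big(\gamma,\min\{\omega_0,1-\gamma\}\big).$$

For $K\ge3$, this matches Theorem 6 at $\tau=0$ throughout the stated range. For $K=2$, the two match whenever $\gamma+\omega_0\le1$. If differentiability is required, Theorem 6 attains the optimum up to the factor $1-6\tau$, uniformly in the gap and in $K$.

**Corollary 9.**

1. For $K\ge3$, let $\xi^\star\colon[0,\log2]\to[0,1]$ be the inverse of $\gamma\mapsto\Psi_K(\gamma,\min\{\alpha,1-\gamma\})$. Then $\xi^\star$ is concave, and $\ell^0_{\rm dis}$ satisfies $G\le\xi^\star(\hat G)$ whenever $\hat G\le\log2$. If a convex disagreement loss satisfies $G\le\xi(\hat G)$ on all problems, with $\xi$ continuous, nondecreasing and $\xi(0)=0$, then $\xi\ge\xi^\star$ on $[0,\log2]$.
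2. For $K\ge2$, if a convex disagreement loss satisfies $G\le c_1\hat G+c_2\sqrt{\omega\hat G}$ on all problems, with $c_1,c_2\ge0$, then $c_1\ge1/\log2$ and $c_2\ge\sqrt{2/(K-1)}$.

For comparison, cost-weighted cross-entropy corresponds to $\ell_{\rm dis}=(K-1)\ell^{\rm GLK}_{\rm dis}$. When $y_1=y_2$ and $a>b>0$, its optimal softmax vector is proportional to $(a,b,\dots,b)$. Averaging the first two entries reaches the decision boundary at excess cost $\Psi_2(a-b,2b)\sim(a-b)^2/(4b)$ as $a\downarrow b$. That loss therefore needs $c_2\ge2$ for every $K$. For $K=2$ it equals $\ell^{\rm MCLE}_{\rm dis}$, so Corollary 7 is an improvement in the binary case too.

### 4.6 Nonconvex Losses and Random Labels

The square-root term is caused by convexity and disappears without it. Proofs for this subsection are in Appendix D.

**Theorem 10.** The loss
$$\ell^{\rm lin}_{\rm dis}(y,s)=\phi\big(\log(K\sigma(s)_y)\big)$$
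satisfies $G\le\hat G/\log2$ for all $K\ge2$, $\alpha>0$, problems and critics. Conversely, for any disagreement loss and any $\gamma\in(0,1]$, there are a problem and critics with $G(f_n)\ge\gamma$ and $\hat G(f_n)\to\gamma\log2$.

Reference labels may also be random, as with noisy ground truth or a model drawn from an ensemble. In that case we average both objectives over $h_1(x)\sim\eta(x)$ and $h_2(x)\sim\theta(x)$.

**Theorem 11.** With random reference labels, the convex loss $\ell^\infty_{\rm dis}$ satisfies
$$\hat G\ge\sup_{0\le u\le M}\{uG-\log\cosh u\}$$
for all $K\ge2$ and $\alpha>0$. For $G\le\tanh M$, the right side equals $\mathrm{kl}\big(\frac{1+G}2\,\big\|\,\frac12\big)\ge G^2/2$.

Conversely, for any disagreement loss and any $\gamma\in(0,1)$, there are a random-label problem and critics with $G(f_n)\ge\gamma$ and $\hat G(f_n)\to\mathrm{kl}\big(\frac{1+\gamma}2\,\big\|\,\frac12\big)$.

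## 5 Application: Finite-Sample Guarantees

Our losses are $\sqrt2$-Lipschitz in the Euclidean norm for every $K$, so standard tools control their estimation error. Let $\mathcal F$ be a pointwise separable class of critics with $\|f(x)\|_2\le B$. For $X_i$ drawn independently from $P$ and independent uniform signs $\varsigma_{ic}$, put
$$E_n(P)=4\,\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sum_{c=1}^K\varsigma_{ic}f_c(X_i)+4B\sqrt{\frac{\log(4/\delta)}n}.$$

**Corollary 12.** Let $\hat f$ minimize the empirical surrogate over $\mathcal F$ on $n$ source and $n'$ target samples. Fix $f^\circ\in\mathcal F$ and set $\epsilon=\hat G(f^\circ)+E_n(S)+\alpha E_{n'}(T)$. With probability at least $1-\delta$,
$$G(\hat f)\le\frac\epsilon{\log2}+2\sqrt{\frac{\omega\epsilon}K}\quad\text{for }\ell^\tau_{\rm dis},\qquad\qquad G(\hat f)\le\frac\epsilon{\log2}\quad\text{for }\ell^{\rm lin}_{\rm dis}.$$

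The proof is in Appendix E. When $h_1=h_2=h$ and $\alpha=1$, the target error of $h$ minus its source error is the discrepancy of the true labeling function. It is therefore at most $d_1(\hat f)+G(\hat f)$, and Corollary 12 controls the second term.

## 6 Conclusion

The published consistency theorem for disagreement discrepancy fails beyond two classes. We have replaced it by explicit bounds, with matching lower bounds for both convex and arbitrary disagreement losses.

These optimality statements take cross-entropy as the agreement loss and compare against all measurable critics. For a restricted class, the approximation term $\hat G(f^\circ)$ in Corollary 12 remains and may be large. We have not evaluated the new losses empirically.

## A Proofs for Sections 4.2 and 4.3

On finite input spaces, we take $\mu$ to be counting measure.

**Proof of Lemma 3.** (1) We have $d_\alpha(f)=\alpha-1+\int g_{\mathsf Af}\,d\mu$, and a maximizing class can be selected measurably. This gives the formula for $G$.

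Likewise, $\hat d_\alpha(f)=\int C(f(x))\,d\mu$. By continuity, $\inf C$ can be computed along a fixed dense sequence in $\mathbb R^K$. It is therefore measurable, and it is integrable because $0\le\inf C\le C(0)$. Choosing at each $x$ the first element of the sequence whose cost is within $\epsilon$ of $\inf C$ defines a measurable critic. Hence $\inf\hat d_\alpha=\int\inf C\,d\mu$.

(2) Rescale $(a,b)$ so that $a\le1$ and $b\le\alpha$. Take constant reference models on three points with weights $(a,b)$, $(1-a,0)$ and $(0,\alpha-b)$. Let $f_n$ equal $s_n$ at the first point and follow minimizing sequences at the other two. Then $\hat G(f_n)\to0$, so $r(s_n)\le G(f_n)\to0$. Since $r$ takes finitely many values, it is eventually zero. ∎

**Proof of Theorem 4.** Let $y_1=y_2=y$ and $a,b>0$. With $q=\sigma(s)_y$,
$$C(s)=-a\log q-\beta b\log(1-q).$$
Thus every $s$ with $q=a/(a+\beta b)$ is a minimizer. Choose $a\ne b$ so that this value lies in $(1/K,1/2)$.

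If the remaining probability is spread evenly, then $\mathsf A(s)=y$. If almost all of it is placed on one class, then $\mathsf A(s)\ne y$. One of these two minimizers has $r(s)=|a-b|>0$. By Lemma 3(2), the surrogate is inconsistent.

For the second claim, let $S=(p,1-p)$, $T=(1-p,p)$ and $h_1=h_2\equiv y$. Let $f$ give class $y$ probability $p$ at the first point and $1-p$ at the second, with the remainder spread evenly. Then $f$ minimizes $C$ at both points. It predicts $y$ at both, so $d_1(f)=0$. The optimal critic disagrees at the first point only and attains $1-2p$. ∎

**Proof of Theorem 5.** Let $\vartheta$ be the derivative in the statement, and take $y_1=y_2=y$. The function $F(u)=C(u\mathbf e_y)$ is convex and continuously differentiable, with
$$F'(0)=b\vartheta-a\kappa.$$
Put $u(s)=s_y-\frac1{K-1}\sum_{c\ne y}s_c$. Averaging over permutations of the classes other than $y$, and then shifting, shows that neither loss increases when $s$ is replaced by $u(s)\mathbf e_y$. Hence $C(s)\ge F(u(s))$ and $\inf C=\inf F$.

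*Necessity.* If $\vartheta>\kappa$, take $a$ slightly larger than $b>0$, so that $F'(0)>0$. Then $F$ has a minimizing sequence of negative numbers, each giving a type I error. If $\vartheta<\kappa$, take $a$ slightly smaller than $b$, so that $F'(0)<0$. There is then a minimizing sequence of positive numbers, each giving a type II error. Lemma 3(2) rules out consistency in both cases.

*Sufficiency.* Let $\vartheta=\kappa$. We show that, for fixed $(a,b)$, the excess $\hat r$ is bounded away from zero on $\{r>0\}$.

For a type II error, $F'(0)>0$ and $u(s)\ge0$. So $C(s)\ge F(0)>\inf F$.

For a type I error, $F'(0)<0$, and we fix $u_1>0$ with $F'(u_1)<0$. If $u(s)\le u_1$, then $C(s)\ge F(u_1)>\inf F$. Otherwise put $u=u(s)>u_1$ and $z_c=s_c-s_y+u$ for $c\ne y$. These numbers sum to zero, and one of them is at least $u$. The function $e^z-1-z$ is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$, so
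$$\sum_{c\ne y}e^{s_c-s_y}=e^{-u}\sum_{c\ne y}e^{z_c}\ge(K-1)e^{-u}+1-(1+u)e^{-u}.$$
Comparing the cross-entropies of $s$ and $u\mathbf e_y$ gives
$$\hat r(s)\ge C(s)-F(u)\ge a\log\Big(1+\frac{1-(1+u_1)e^{-u_1}}K\Big)>0.$$

Finally, suppose $\hat G(f_n)\to0$. Every subsequence has a further subsequence along which $\hat r\to0$ almost everywhere, and hence $r\to0$ almost everywhere. As $r\le a+b$, dominated convergence gives $G\to0$ along it. Thus $G(f_n)\to0$. ∎

## B Proofs for Section 4.4

### B.1 Preliminary Facts

The function $\phi$ is 1-Lipschitz, lies above its tangent $\phi(0)+t$, and satisfies $\phi(0)\ge\inf\phi+1$.

Let $\bar w$ be the uniform distribution on the classes other than $y$. For every distribution $w$ on those classes,
$$m_\tau(y,s)\ge\kappa\langle\mathbf e_y-w,s\rangle-\kappa\tau\,\mathrm{KL}(w\|\bar w).\tag{3}$$
This is immediate for $\tau=0$ and is Gibbs' variational inequality for $0<\tau<\infty$. For $\tau=\infty$ we use it only with $w=\bar w$, reading the last term as zero. We also have $m_\infty\le m_\tau\le m_0$ and $m_\tau(y,u\mathbf e_y)=\kappa u$.

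For $t\ge0$ we have $K-e^t\ge(K-1)(2-e^t)$. Therefore
$$0\le V_K(\lambda)\le\frac{V_2(\lambda)}{K-1}\le\frac2KV_2(\lambda).\tag{4}$$
For $K\ge3$, the inequality $V_K\le V_3$ gives
$$\lambda+V_K(\lambda)\le\tfrac43\log2<1.\tag{5}$$

### B.2 The Three Types of Error

Throughout this subsection, $\ell_{\rm dis}=\ell^\tau_{\rm dis}$.

**Lemma 13.** A type I error satisfies $\hat r\ge\Psi_2(r,2b/K)$. If $\tau<1/6$, it also satisfies $\hat r\ge(1-6\tau)\Psi_K(r,b)$.

**Proof.** Let $j=\mathsf A(s)$, so that $s_j\ge s_y$. If $b=0$, then $\sigma(s)_y\le1/2$ gives $\hat r\ge r\log2$, as required. Assume $b>0$.

For a distribution $w$ on the classes other than $y$ and a number $t\ge0$, define $q$ by
$$aq=a\mathbf e_y-b\kappa(\mathbf e_y-w)+t(\mathbf e_j-\mathbf e_y).$$
If $q$ is a probability vector, Gibbs' inequality gives $\ell_{\rm ce}(y,s)\ge H(q)+\langle q-\mathbf e_y,s\rangle$. Combine this with (3) and the tangent bound for $\phi$. The terms linear in $s$ add up to $t(s_j-s_y)\ge0$, so
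$$C(s)\ge aH(q)+b\phi(0)-b\kappa\tau\,\mathrm{KL}(w\|\bar w).$$

Let $q^\star$ correspond to $w=\bar w$ and $t=0$. Then $aq^\star_y=r+b/K$ and $aq^\star_c=b/K$ for $c\ne y$. The logits $\log q^\star$ are constant off $y$ and have positive margin. At these logits, Gibbs' inequality, (3) and the tangent bound are all equalities, so $C(\log q^\star)=aH(q^\star)+b\phi(0)$. Consequently,
$$\hat r\ge a\big(H(q)-H(q^\star)\big)-b\kappa\tau\,\mathrm{KL}(w\|\bar w).\tag{6}$$

*First bound.* Take $w=\bar w$ and $t=r/2$. Then $q$ is obtained from $q^\star$ by averaging coordinates $y$ and $j$. The right side of (6) equals
$$\Big(r+\frac bK\Big)\log\frac{r+b/K}{r/2+b/K}+\frac bK\log\frac{b/K}{r/2+b/K}=\Psi_2(r,2b/K).$$
For $K=2$ this also proves the second bound.

*Second bound, $K\ge3$.* Put $z=\min\{r/b,\,1/(K-2)\}$, and choose
$$w_j=\frac{1-(K-2)z}{K-1},\qquad w_c=\frac{1+z}{K-1}\quad(c\ne y,j).$$

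- If $(K-2)r\le b$, take $t=\kappa r$. Then $q$ is uniform, and $a(H(q)-H(q^\star))=a\,\mathrm{KL}(q^\star\|q)$. This is the first line of (2), evaluated at $(r,b)$.
- If $(K-2)r>b$, take $t=(r+b/K)/2$. Then $aq_y=aq_j=t$, and $aq_c=b\kappa/(K-2)$ for the other classes. Hence $a(H(q)-H(q^\star))=(r+b/K)\log2-\kappa b\log\frac{K-1}{K-2}$. This is the second line of (2).

In both cases, the entropy term in (6) equals $\Psi_K(r,b)$.

To control the other term, bound relative entropy by the $\chi^2$-divergence:
$$\mathrm{KL}(w\|\bar w)\le(K-2)z^2.$$
The function $v\mapsto\Psi_K(v,1)$ and its derivative vanish at zero. On $[0,1/(K-2)]$, its second derivative is
$$\frac{K-1}{(1+Kv)(1+v)}\ge\frac{(K-2)^2}{2(K-1)}.$$
Thus $\Psi_K(r,b)\ge b\Psi_K(z,1)\ge b(K-2)^2z^2/(4(K-1))$, and
$$b\kappa\,\mathrm{KL}(w\|\bar w)\le\frac{4(K-1)^2}{K(K-2)}\,\Psi_K(r,b)\le6\,\Psi_K(r,b).$$
Substituting into (6) completes the proof. ∎

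**Lemma 14.** Let $0\le\lambda<\log2$. An error of type II or III satisfies
$$\hat r\ge\lambda r-V_K(\lambda)\min\{a,b\}.$$
If $K\ge3$, it also satisfies $\hat r\ge\lambda r-V_K(\lambda)(a-r)$.

**Proof.** *Type II.* Since $y$ is the argmax, $m_\infty(y,s)\ge0$. Jensen's inequality gives $\ell_{\rm ce}(y,s)\ge\log K-m_\infty(y,s)$. Hence
$$C(s)\ge C(0)+(b-a)\,m_\infty(y,s)\ge C(0).$$
Define $\Lambda(u)=\log\frac{e^u+K-1}K-\frac uK$. For $\kappa u\ge-1$, direct substitution gives
$$C(u\mathbf e_y)=C(0)+r\kappa u+a\Lambda(u).$$
Therefore $\hat r\ge\nu r-a\Lambda(-\nu/\kappa)$ for every $\nu\in[0,1]$.

We have $\Lambda(0)=\Lambda'(0)=0$ and, for $u\ge0$,
$$0<\Lambda''(-u)=\frac{(K-1)e^u}{(1+(K-1)e^u)^2}\le\frac{(K-1)e^u}{(e^u+K-1)^2}=\Lambda''(u).$$
So $\Lambda(-u)\le\Lambda(u)$ for $u\ge0$, and $\Lambda$ increases on $[0,\infty)$. At $u_\lambda=\log\frac{(K-1)e^\lambda}{K-e^\lambda}$, substitution gives
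$$\Lambda(u_\lambda)=V_K(\lambda),\qquad\kappa u_\lambda=\lambda+V_K(\lambda).$$
It follows that
$$\hat r\ge\nu r-aV_K(\lambda)\qquad\text{for }0\le\nu\le\min\{1,\lambda+V_K(\lambda)\}.$$
Taking $\nu=\lambda$ proves the first claim, since $a=\min\{a,b\}$. For $K\ge3$, (5) allows $\nu=\lambda+V_K(\lambda)$, which proves the second.

*Type III.* Letting $t\to\infty$ in the logits $t(\mathbf e_{y_1}-\mathbf e_{y_2})$ shows that $\inf C=b\inf\phi$. Since $\mathsf A(s)\ne y_1$, the cross-entropy is at least $\log2$. If $\mathsf A(s)=y_2$, then $m_\tau(y_2,s)\ge0$, so the disagreement loss is at least $\inf\phi+1$. As $r-a=b\mathbf 1_{\mathsf A(s)=y_2}$, we obtain
$$\hat r\ge a\log2+(r-a).\tag{7}$$
This is at least $\lambda r$. For $K\ge3$, it is at least $\lambda a+(\lambda+V_K(\lambda))(r-a)$ by (5), which is the second claim. ∎

### B.3 From Pointwise to Global Bounds

**Proof of Theorem 6.** Fix $0\le\lambda<\log2$. For a type I error, $b=\min\{a,b\}=a-r$. Lemmas 13 and 14, together with (4), therefore give
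$$\begin{aligned}\hat r&\ge\lambda r-\tfrac2KV_2(\lambda)\min\{a,b\}&&\text{for all }\tau,\\ \hat r/(1-6\tau)&\ge\lambda r-V_K(\lambda)\min\{a,b\}&&\text{for }\tau<1/6,\\ \hat r/(1-6\tau)&\ge\lambda r-V_K(\lambda)(a-r)&&\text{for }\tau<1/6,\ K\ge3.\end{aligned}$$
These inequalities hold trivially where $r=0$. Integrate them using Lemma 3, noting that $\int(a-r)\,d\mu=1-G\le(1-G)_+$. Taking the supremum over $\lambda$ proves the theorem. ∎

**Proof of Corollary 7.** Write $L=\log2$. For $0\le t<L$, put $x=t/L$, so that $t\le x<1$. Comparing power series gives $e^t-1\le t/(1-t/2)$. Convexity gives $2-e^t=2-2^x\ge1-x$. Also, $(1-t/2)(1-x/2)\ge(1-x/2)^2\ge1-x$. Together these yield
$$V_2'(t)\le\frac{t(1-x/2)}{(1-x)^2}=\frac d{dt}\,\frac{t^2}{2(1-t/L)}.$$
By Theorem 6 and (4), for all $\lambda\in(0,L)$,
$$\hat G\ge\lambda G-\frac{v\lambda^2}{2(1-\lambda/L)},$$
with $v=2\omega/K$ for any $\tau$, and with $v=\omega/(K-1)$ for $\tau=0$. As in the usual inversion of Bernstein's inequality, substitute $1/\lambda=1/L+z$ with $z>0$. This gives
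$$G\le\frac{\hat G}L+z\hat G+\frac v{2z}.$$
The infimum over $z$ is $\hat G/L+\sqrt{2v\hat G}$. ∎

## C Proofs for Section 4.5

The main step reduces an arbitrary convex loss to a convex function of one variable.

**Lemma 15.** Let $\ell_{\rm dis}$ be convex with a consistent surrogate. Let $y_1=y_2=y$ and $a>b>0$. There are logits $s_k$ with $\mathsf A(s_k)\ne y$ and
$$\limsup_k\hat r(s_k)\le a\,\mathrm{kl}(\kappa b/a\,\|\,\kappa).$$

**Proof.** *Step 1: reduction to one variable.* Put
$$D(s)=\ell_{\rm dis}(y,s),\qquad N(s)=\log\sum_{c\ne y}e^{s_c-s_y},\qquad\psi(v)=\log(1+e^v).$$
Then $\ell_{\rm ce}(y,s)=\psi(N(s))$. The function $N$ is convex and takes every real value. Hence
$$\rho(v)=\inf\{D(s):N(s)\le v\}$$
is finite, nonnegative and convex on $\mathbb R$, and therefore continuous. For $t>0$, set $C_t=\psi\circ N+tD$ and $F_t=\psi+t\rho$. Since $\psi$ is increasing,
$$C_t(s)\ge F_t(N(s)),\qquad\inf C_t=\inf F_t.\tag{8}$$

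*Step 2: locating the minimizer of $F_1$.* Take $t_k\downarrow1$. By Lemma 3(2), there are $s_k$ with $\mathsf A(s_k)\ne y$ and $C_{t_k}(s_k)\le\inf C_{t_k}+1/k$. Because
$$\min\{1,t\}\,C_1\le C_t\le\max\{1,t\}\,C_1,$$
the sequence $(s_k)$ minimizes $C_1$. In the same way, taking $t_k\uparrow1$ gives a minimizing sequence $(s_k')$ for $C_1$ with $\mathsf A(s'_k)=y$.

Disagreement implies $N(s_k)\ge0$, and $\psi(N(s_k))\le C_1(s_k)$ is bounded. Pass to a subsequence with $N(s_k)\to v^\circ\in\mathbb R$. By (8) and continuity, $v^\circ$ minimizes $F_1$. Moreover,
$$D(s_k)=C_1(s_k)-\psi(N(s_k))\to\rho(v^\circ).$$

The function $F_1$ is strictly convex and attains its minimum, so all its minimizing sequences converge to $v^\circ$. By (8), this applies to $N(s'_k)$. Agreement implies $N(s_k')\le\log(K-1)$. Thus $v^\circ\le\log(K-1)$, and
$$\pi:=\psi'(v^\circ)\le\kappa.$$

*Step 3: the excess at $(a,b)$.* Since $v^\circ$ minimizes $\psi+\rho$, the number $-\pi$ is a subgradient of $\rho$ at $v^\circ$. That is,
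$$\rho(v^\circ+z)\ge\rho(v^\circ)-\pi z\quad\text{for all }z\in\mathbb R.$$
Also, $\psi(v^\circ+z)-\psi(v^\circ)=\log(1-\pi+\pi e^z)$. With $t=b/a$, these facts and (8) give
$$\lim_k\hat r(s_k)=a\big(F_t(v^\circ)-\inf F_t\big)\le a\sup_z\{t\pi z-\log(1-\pi+\pi e^z)\}=a\,\mathrm{kl}(t\pi\|\pi).$$
The map $\pi\mapsto\mathrm{kl}(t\pi\|\pi)$ is convex, by joint convexity of relative entropy. It is nonnegative and vanishes at zero, so it is nondecreasing. We may therefore replace $\pi$ by $\kappa$. ∎

**Proof of Theorem 8.** Let $b=\min\{\omega_0,1-\gamma\}$. If $b=0$, set $\gamma_0=0$. Otherwise set $\gamma_0=\min\{\gamma,b/(K-2)\}$, read as $\gamma$ when $K=2$. Take $h_1=h_2\equiv y$ on four points with weights
$$(b+\gamma_0,\,b),\qquad(\gamma-\gamma_0,\,0),\qquad(1-\gamma-b,\,0),\qquad(0,\,\alpha-b).$$
The source weights sum to $1$, the target weights sum to $\alpha$, and the overlap is $b$.

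If $b=0$, the first point has no mass. Otherwise, use there the logits of Lemma 15. They have $r=\gamma_0$ and limiting surrogate excess at most
$$(b+\gamma_0)\,\mathrm{kl}\Big(\frac{\kappa b}{b+\gamma_0}\,\Big\|\,\kappa\Big)=\Psi_K(\gamma_0,b),$$
by the first line of (2).

At the second point, use logits that predict some $j\ne y$ and whose softmax tends to $(\mathbf e_y+\mathbf e_j)/2$. They have $r=\gamma-\gamma_0$ and $\hat r\to(\gamma-\gamma_0)\log2$.

At the last two points, use minimizing sequences. By Lemma 3(2), these eventually have $r=0$.

After discarding finitely many terms, $G(f_n)=\gamma$ and
$$\limsup_n\hat G(f_n)\le\Psi_K(\gamma_0,b)+(\gamma-\gamma_0)\log2=\Psi_K(\gamma,b).$$
The equality holds because $\Psi_K(\cdot,b)$ is affine with slope $\log2$ on $[\gamma_0,\gamma]$. ∎

**Proof of Corollary 9.** (1) The function $\gamma\mapsto\Psi_K(\gamma,\min\{\alpha,1-\gamma\})$ is a supremum of affine functions, and it is continuous by (2). It vanishes at $0$, is positive elsewhere and equals $\log2$ at $1$. It is therefore convex and strictly increasing, so $\xi^\star$ exists and is concave.

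For $\ell^0_{\rm dis}$, Theorem 6 shows that $G>1$ forces $\hat G\ge G\log2>\log2$. For $G\le1$, it gives $G\le\xi^\star(\hat G)$, because $\omega\le\alpha$ and $\Psi_K$ is nonincreasing in its second argument.

A loss with a bound $\xi$ as in the statement is consistent. Theorem 8 with $\omega_0=\alpha$ then gives $\gamma\le\xi(\Psi_K(\gamma,\min\{\alpha,1-\gamma\}))$ for all $\gamma\in(0,1]$. This says that $\xi\ge\xi^\star$.

(2) The assumed bound implies consistency. Theorem 8 with $\omega_0=0$ gives $c_1\ge1/\log2$. Now fix $0<\omega_0<\min\{1,\alpha\}$ and let $\gamma\downarrow0$. Since $\Psi_K(\gamma,\omega_0)\sim(K-1)\gamma^2/(2\omega_0)$, Theorem 8 gives $1\le c_2\sqrt{(K-1)/2}$. ∎

## D Proofs for Section 4.6

**Proof of Theorem 10.** Suppose $y_1=y_2=y$. The variable $t=\log(K\sigma(s)_y)$ ranges over $(-\infty,\log K)$, and
$$C=a\log K-at+b\phi(t).$$

For a type I error, $t\le\log K-\log2$. Since $\phi$ is 1-Lipschitz, $C$ decreases in $t$ at rate at least $a-b$. Letting $t$ increase to $\log K$ gives $\hat r\ge r\log2$.

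For a type II error, $t\ge0$, and $C$ has slope $b-a$ on $[-1,\log K)$. Comparing with $t=-1$ gives $\hat r\ge r$.

For a type III error, the proof of (7) applies with $\log(K\sigma(s)_{y_2})$ in place of $m_\tau(y_2,s)$. Thus $\hat r\ge r\log2$ in every case, and integration proves the bound.

For the converse, take $h_1=h_2\equiv y$ on three points with weights $(\gamma,0)$, $(1-\gamma,0)$ and $(0,\alpha)$. At the first point, use logits that predict $j\ne y$ with softmax tending to $(\mathbf e_y+\mathbf e_j)/2$. At the other two, use minimizing sequences. Then $G(f_n)\ge\gamma$ and $\hat G(f_n)\to\gamma\log2$. ∎

**Proof of Theorem 11.** Lemma 3(1) holds, with the same proof, for
$$g_c=a\eta_c-b\theta_c,\qquad C(s)=a\sum_c\eta_c\,\ell_{\rm ce}(c,s)+b\sum_c\theta_c\,\ell_{\rm dis}(c,s).$$
Let $j=\mathsf A(s)$, let $i$ maximize $g$, and suppose $r=g_i-g_j>0$. For $0\le u\le M$, put $s'=s+u(\mathbf e_i-\mathbf e_j)$.

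The mean logit is unchanged, so only the margins of $i$ and $j$ move. The disagreement loss for $i$ rises by at most $u$. Since $m_\infty(j,s)\ge0$, the loss for $j$ falls by exactly $u$. Writing $q=\sigma(s)$, we obtain
$$C(s')-C(s)\le a\log\big(1+q_i(e^u-1)+q_j(e^{-u}-1)\big)-ur.$$
As $q_i\le q_j$ and $q_i\le1/2$, the argument of the logarithm is at most $1+q_i(e^u+e^{-u}-2)\le\cosh u$. Therefore
$$\hat r\ge ur-a\log\cosh u,$$
which also holds when $r=0$. Integration proves the bound. For $G\le\tanh M$, the maximizer is $u=\operatorname{artanh}G$. This gives the stated relative entropy, which is at least $G^2/2$ by Pinsker's inequality.

For the converse, we use the standard two-class example for cross-entropy. Put $S$ and $T$ on different single points, with $\eta=(\frac{1+\gamma}2,\frac{1-\gamma}2,0,\dots,0)$ at the source point. There, use logits that predict class $2$ with softmax tending to $(\frac12,\frac12,0,\dots,0)$. At the target point, use a minimizing sequence. Then $G(f_n)\ge\gamma$ and $\hat G(f_n)\to\mathrm{kl}(\frac{1+\gamma}2\|\frac12)$. ∎

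## E Proof for Section 5

**Proof of Corollary 12.** Wherever they exist, the gradients of $\ell_{\rm ce}$, $\ell^\tau_{\rm dis}$ and $\ell^{\rm lin}_{\rm dis}$ have the form $c(\mathbf e_y-w)$, with $|c|\le1$ and $w$ a probability vector. These locally Lipschitz losses are thus $\sqrt2$-Lipschitz. Their values at $s=0$ do not depend on $y$, so on $\mathcal F$ each takes values in an interval of length $2\sqrt2B$.

Maurer's (2016) contraction inequality states that, for $L$-Lipschitz functions $\ell_i\colon\mathbb R^K\to\mathbb R$ and independent uniform signs,
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\varsigma_i\ell_i(f(x_i))\le\sqrt2L\;\mathbb E\sup_{f\in\mathcal F}\sum_{i,c}\varsigma_{ic}f_c(x_i).$$
Put $\zeta=2B\sqrt{\log(4/\delta)/n}$. Combine this inequality with symmetrization and McDiarmid's inequality. With probability at least $1-\delta/4$, the source risk of every $f\in\mathcal F$ exceeds its empirical value by at most $E_n(S)-\zeta$. By Hoeffding's inequality, with probability at least $1-\delta/4$, the empirical source risk of $f^\circ$ exceeds its expectation by at most $\zeta$.

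The corresponding two statements hold for the target sample. On the intersection of the four events, empirical optimality of $\hat f$ gives $\hat G(\hat f)\le\epsilon$. Corollary 7 and Theorem 10 complete the proof. ∎
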